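\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\eee}{\mathrm{e}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tmix}{\tau_{\mathrm{mix}}}
\newcommand{\pars}{\operatorname{par}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{A Short Proof of Fast Convergence of the SPR Markov Chain
on Closely Related Species, with the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the heat bath Markov chain on phylogenetic trees that moves by subtree pruning-and-regrafting (SPR). The data are many samples from a single tree with $n$ leaves and very short branches. \v{S}tefankovi\v{c} and Vigoda showed that the chain mixes rapidly in this setting, and we give a short proof of their result. The main step is an uncrossing argument: a pruned subtree can always be regrafted at a place that is best for all splits of the generating tree at once. The proof bounds the mixing time by $\lceil 6n\ln n\rceil$. The original theorem states the bound $50n$, although its proof supports only $O(n^2)$. We show that the linear bound is false for large $n$, and that $n\log n$ is the correct order for every generating tree.
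\end{abstract}

\section{Introduction}

We revisit a theorem of \v{S}tefankovi\v{c} and Vigoda \cite{SV} on Markov chain Monte Carlo (MCMC) methods for reconstructing a phylogeny. The evolutionary model is recalled in Section~\ref{sec:models} and the Markov chain in Section~\ref{sec:chain}. Section~\ref{sec:results} reviews earlier work and states our results, which include a correction to the bound stated in \cite{SV}.

A \emph{phylogenetic tree} is unrooted, has internal vertices of degree three, and has the \emph{taxa} $1,\dots,n$ as its leaves. We assume $n\ge4$, since otherwise there is only one tree. There are $2n-3$ edges, of which $n-3$ are internal. Deleting an edge divides the taxa into two \emph{sides}, and this bipartition is the \emph{split} of the edge. We use Buneman's classical theorem that a leaf-labeled tree with no vertices of degree two is determined by its set of splits \cite[Theorem~3.1.4]{SS}.

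\subsection{Evolutionary Models and Likelihood}
\label{sec:models}

Let $\Omega$ be a set of four labels. A \emph{reversible model} is any set $\Q$ of reversible rate matrices on $\Omega$ with no zero entries. Take a tree $T$, a matrix $Q\in\Q$ with stationary distribution $\pi$, and positive branch lengths $\vt=(\vt_f)_{f\in E(T)}$. Draw the label of a root vertex from $\pi$, and pass labels along each edge $f$ using the transition matrix $P_f=\exp(\vt_fQ)$. By reversibility, the choice of root does not matter. The labels of the taxa form a \emph{character} $\sigma\in\Omega^n$, whose law is denoted by $\mu_{T,Q,\vt}$.

Given data $\D=(D_1,\dots,D_N)$ consisting of $N$ characters, the \emph{weight} of a tree is its maximum likelihood,\footnote{The definition of the chain in \cite[Section~1.2]{SV} prints the log-likelihood as the weight. The description of the result in Section~1.3 of that paper and the proof in its Section~2.4 use the likelihood itself, as we do.}
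\[
w(T)=\sup_{Q\in\Q}\,\sup_{\vt}\,\prod_{j=1}^N\mu_{T,Q,\vt}(D_j).
\]

\subsection{The Heat Bath SPR Chain}
\label{sec:chain}

One step of the chain from a tree $T$ has two parts.
\begin{enumerate}
\item \emph{Pruning.} Delete a uniformly random edge $uv$. If the edge is terminal then $u$ is its leaf, and otherwise a fair coin decides which end is $u$. Let $S$ be the component of $u$. Let $R$ be the other component, with the two edges at $v$ merged into one.
\item \emph{Regrafting.} For $f\in E(R)$, let $T^f$ be the tree obtained by subdividing $f$ and joining the new vertex to $u$. Move to $T^f$ with probability proportional to $w(T^f)$.
\end{enumerate}
We call the trees $T^f$ the \emph{regrafts} of the pruning. One of them is $T$ itself. Each possible pruning is selected with probability at least $1/(4n)$, and this probability is the same from each of its regrafts. Hence the chain is reversible with respect to the distribution $\Pi(T)\propto w(T)$. Write $T_t$ for the state at time $t$. The mixing time $\Tmix$ is the least $t$ such that, for every $T_0$, the law of $T_t$ is within total variation distance $1/(2\eee)$ of $\Pi$.

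\subsection{Results on the Mixing Time}
\label{sec:results}

Rigorous convergence results for chains on trees mostly concern the uniform distribution. Diaconis and Holmes \cite{DH} analyzed one such chain, and F\'eray and Teyssier \cite{FT} recently showed that Aldous's chain, which moves one leaf at a time, mixes in $\Theta(n^2)$ steps. When trees are weighted by data from a mixture of two trees, mixing can take time exponential in $N$; see Mossel and Vigoda \cite{MV} and \v{S}tefankovi\v{c} and Vigoda \cite{SVmix}.

For data from one tree with short branches, rapid mixing is the main theorem of \cite{SV}, and we know of no other proof of it. The closest later work we know is that of Urheim, Ford and St.~John \cite{UFS}, who show that for perfect sequence data the parsimony score has a single local optimum under SPR moves.

We prove the following theorem. Its hypotheses and probability guarantee are those of \cite[Theorem~1]{SV}.

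\begin{theorem}
\label{thm:main}
Fix a reversible model $\Q$, a matrix $Q^*\in\Q$, a tree $T^*$ on $n$ taxa, and $\alpha_{\min}\in(0,1)$. There is an $\eps_0>0$, and for each $\eps\in(0,\eps_0)$ an $N_0$, with the following property. Let $\vt^*_e\in(\alpha_{\min}\eps,\eps)$ for all $e\in E(T^*)$, and let $\D$ consist of $N>N_0$ independent samples from $\mu^*=\mu_{T^*,Q^*,\vt^*}$. Then, with probability greater than $1-\exp(-\sqrt N)$ over $\D$,
\[
\Tmix\le\lceil 6n\ln n\rceil .
\]
\end{theorem}

The conclusion stated in \cite{SV} is $\Tmix\le50n$. Theorem~\ref{thm:main} gives this for $n\le4160$. It cannot be proved for all $n$, because our bound is optimal up to a constant factor.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $n_0$ such that, for $n\ge n_0$, the conclusion of Theorem~\ref{thm:main} can be strengthened to
\[
\tfrac13\,n\ln n<\Tmix\le\lceil 6n\ln n\rceil .
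\]
In particular, the bound $50n$ fails for every $T^*$ once $n$ is large enough.
\end{theorem}

The discrepancy comes from the last paragraph of \cite[Section~2.4]{SV}. There the number of splits of $T^*$ missing from the current tree is shown to drop with probability at least $1/(5n)$ per step, and it is inferred that this number reaches zero within $5n$ steps in expectation. But up to $n-3$ drops may be needed, so that argument supports the bound $O(n^2)$. Theorem~\ref{thm:main} improves on this.

We keep the plan of \cite{SV}, which is to replace likelihood by parsimony and then study greedy SPR moves. The link between likelihood and parsimony goes back to Felsenstein \cite{F}. In Section~\ref{sec:likelihood} we prove the form of it that we need by one estimate, uniform over $\Q$, in place of the three cases in \cite{SV}. The main simplification is in Section~\ref{sec:cuts}, where a single uncrossing argument replaces the case analysis of minimum cuts and the separate construction of an improving move. The two theorems are deduced in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:bayes} treats posterior weights, and Section~\ref{sec:discussion} has some closing remarks. No result of \cite{SV} is used.

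\section{Proof of Rapid Mixing}

\subsection{Overview}

Let $F$ be a tree on the taxa, or the forest $S\cup R$ left by a pruning. For $e\in E(T^*)$, an \emph{$e$-coloring} of $F$ is a partition of its vertices into two color classes that restricts to the split of $e$ on the taxa. Its \emph{cost} is the number of bichromatic edges. Let $c_e(F)$ be the minimum cost.

For a tree $T$ we have $1\le c_e(T)\le n/2$, since all internal vertices may be colored like the larger side. Also $c_e(T)=1$ exactly when the split of $e$ is a split of $T$, which is always the case for terminal $e$. As in \cite{SV}, put
\[
A(T)=\sum_{e\in E(T^*)}\alpha_e\,c_e(T),\qquad\text{where }\alpha_e=\vt^*_e/\eps\in(\alpha_{\min},1).
\]

We first show that $A$ governs the likelihood, so that the chain almost always picks a regraft minimizing $A$. We then show that such a regraft minimizes every $c_e$ separately. The splits can therefore be followed one at a time: under these moves $c_e$ never rises, and from a value $k\ge2$ it falls with probability at least $k/(4n)$.

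\subsection{Estimating the Likelihood}
\label{sec:likelihood}

Let $\nu$ be the empirical distribution of the characters in $\D$. Call the data \emph{typical} if $|\nu(\sigma)-\mu^*(\sigma)|\le\eps^2$ for all $\sigma\in\Omega^n$. Let $\pi^*$ be the stationary distribution of $Q^*$, and set
\[
\Ent=\sum_i\pi^*_i\ln\pi^*_i,\qquad \lambda=\sum_{i\ne j}\pi^*_iQ^*_{ij}>0 .
\]
In this subsection $\eps$ is sufficiently small. The threshold for $\eps$ and all implied constants depend only on $n$, $Q^*$ and $\alpha_{\min}$. The next lemma is a version of \cite[Lemma~2]{SV} that applies directly to the data.

\begin{lemma}
\label{lem:likelihood}
For typical data and every tree $T$,
\[
\frac1N\ln w(T)=\Ent+\lambda A(T)\,\eps\ln\eps+O(\eps).
\]
\end{lemma}

For the upper bound, we control all of the parameters $Q,\vt$ through one number, the probability of a nonconstant character.

\begin{proof}
Say that an edge carries a \emph{change} if its ends have different labels. The parsimony score $\pars(\sigma)$ is the least number of changes in a labeling of $T$ that extends $\sigma$. Let $\sigma_i$ be the constant character with value $i$.

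In the process on $T^*$, the probability of two or more changes is $O(\eps^2)$, and the probability that $e$ carries the only change is $\lambda\alpha_e\eps+O(\eps^2)$. In the latter case the character has score $c_e(T)$, because merging labels creates no changes and so two labels suffice. Hence, for typical data,
\[
K:=\sum_\sigma\nu(\sigma)\pars(\sigma)=\lambda A(T)\eps+O(\eps^2)=\Theta(\eps).
\]
Moreover $\nu(\sigma_i)=\pi^*_i+O(\eps)$, and the nonconstant characters have total $\nu$-mass $O(\eps)$. For $\mu=\mu_{T,Q,\vt}$ write $\ell(\mu)=\sum_\sigma\nu(\sigma)\ln\mu(\sigma)$. It suffices to show that $\sup_{Q,\vt}\ell(\mu)=\Ent+K\ln\eps+O(\eps)$.

For the lower bound, take $Q=Q^*$ and give every edge length $\eps$. Then $\mu(\sigma_i)=\pi_i^*+O(\eps)$. As $Q^*$ has no zero entries, a labeling with fewest changes shows that $\ln\mu(\sigma)\ge\pars(\sigma)\ln\eps-O(1)$. Thus $\ell(\mu)\ge\Ent+K\ln\eps-O(\eps)$.

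For the upper bound we may therefore assume $\ell(\mu)\ge\Ent-1$. Let $\pi$ be the stationary distribution of $Q$. Since $\mu(\sigma_i)\le\pi_i$ and no term of $\ell(\mu)$ is positive, we have $\nu(\sigma_i)\ln\pi_i\ge\Ent-1$. So $1/\pi_i=O(1)$ for all $i$.

Let $p\in(0,1)$ be the $\mu$-probability of a nonconstant character. Two vertices at distance $s$ have different labels with probability $1-\sum_i\pi_i\exp(sQ)_{ii}$. This is nondecreasing in $s$: by reversibility and the spectral theorem, $\exp(sQ)_{ii}$ is a nonnegative combination of functions $\eee^{-\theta s}$ with $\theta\ge0$. Every edge $f$ lies on a path between two taxa, so it carries a change with probability at most $p$. Hence $P_f(i,j)\le p/\pi_i=O(p)$ for $i\ne j$. Summing over the $4^{n-2}$ labelings that extend $\sigma$ gives
\begin{equation}
\label{eq:nonconstant}
\ln\mu(\sigma)\le\pars(\sigma)\ln p+O(1).
\end{equation}
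For the constant characters, the inequality $\ln x\le x-1$ gives
\[
\sum_i\nu(\sigma_i)\ln\mu(\sigma_i)
\le\sum_i\bigl(\nu(\sigma_i)\ln\nu(\sigma_i)+\mu(\sigma_i)-\nu(\sigma_i)\bigr)
=\Ent-p+O(\eps).
\]
Using \eqref{eq:nonconstant} for the remaining characters, we get
\[
\ell(\mu)\le\Ent+K\ln p-p+O(\eps).
\]
The expression $K\ln p-p$ is largest at $p=K$, where it equals $K\ln\eps+O(\eps)$.
\end{proof}

\subsection{Minimizing All Cuts at Once}
\label{sec:cuts}

Fix a pruning, with $S$, $R$ and $u$ as in Section~\ref{sec:chain}, and let $F=S\cup R$. Call $e\in E(T^*)$ \emph{active} if $R$ contains taxa from both sides of $e$. The following lemma says that the splits of $T^*$ never compete over where $S$ should go.

\begin{lemma}
\label{lem:regraft}
There is a regraft that minimizes $c_e$ among all regrafts, simultaneously for all $e\in E(T^*)$. For active $e$ the minimum value is $c_e(F)$.
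\end{lemma}

Scoring a regraft from optimal labelings of the two pieces is a familiar device in parsimony computations \cite{Gol}. We combine it with the uncrossing of minimum cuts, a technique that goes back to Gomory and Hu \cite{GH}.

\begin{proof}
Suppose $e$ is not active, say all taxa of $R$ are red. If an $e$-coloring of $T^f$ is not entirely red outside $S$, then painting that part red removes at least one bichromatic edge and creates at most one, namely the edge to $u$. So some optimal coloring is red outside $S$, and $c_e(T^f)$ does not depend on $f$.

For all $e$ and $f$ we have $c_e(T^f)\ge c_e(F)$, since deleting an edge and merging two edges cannot raise the cost of a coloring. It remains to find one $f$ that gives equality for all active $e$. We use the following claim, proved below.

\begin{claim}
\label{claim:uncross}
Minimum cost $e$-colorings of $F$, one for each $e\in E(T^*)$, can be chosen so that for any two of them, some class of the first is disjoint from some class of the second.
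\end{claim}

Let $U_e$ be the class of the chosen $e$-coloring that does not contain $u$. For any $e,e'$, one of the four intersections of their classes is empty, and it is not the one containing $u$. So $U_e$ and $U_{e'}$ are disjoint or nested.

For active $e$, the set $U_e\cap V(R)$ is a nonempty proper subset of $V(R)$. Active edges exist, as $R$ has at least two taxa. Let $M$ be maximal among these sets, and let $f$ be an edge of $R$ with exactly one end in $M$. None of the sets contains both ends of $f$, for it would then strictly contain $M$.

Thus, for each active $e$, some end of $f$ has the color of $u$. Giving this color to the new vertex of $T^f$ extends the $e$-coloring of $F$ at no extra cost. Hence $c_e(T^f)=c_e(F)$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:uncross}]
To break ties, give the $j$th edge of $F$ capacity $1+2^{-j}$, for $j=1,2,\dots$. Let $d(U)$ be the total capacity of the edges leaving a vertex set $U$. For each $e$, choose the $e$-coloring $\{U,V(F)\setminus U\}$ that minimizes $d(U)$. It has minimum cost, because the cost is $\lfloor d(U)\rfloor$. It is unique, because $d(U)$ determines the bichromatic edges and each component of $F$ contains a taxon.

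Any two edges of the tree $T^*$ have sides $X$ and $X'$ that are disjoint. Let $U\supseteq X$ and $U'\supseteq X'$ be the corresponding classes of their colorings. Then $U\cap U'$ contains no taxon, so $U\setminus U'$ has the same taxa as $U$, and $U'\setminus U$ has the same taxa as $U'$. Moreover,
\[
d(U\setminus U')+d(U'\setminus U)\le d(U)+d(U'),
\]
the difference being twice the capacity of the edges from $U\cap U'$ to the complement of $U\cup U'$. So both new sets are minimizers as well. By uniqueness $U\setminus U'=U$, that is, $U\cap U'=\emptyset$.
\end{proof}

Call a regraft, or the move to it, \emph{optimal} if it minimizes every $c_e$ as in Lemma~\ref{lem:regraft}. The next lemma collects what we need about optimal moves. Its last part is related to the fact, due to Bryant \cite{Bryant} and Bruen and Bryant \cite{BB}, that one SPR move can lower the score of any single character that does not fit the tree.

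\begin{lemma}
\label{lem:moves}
Let $T$ be a tree and $e\in E(T^*)$.
\begin{enumerate}
\item For any pruning, a non-optimal regraft has a value of $A$ at least $\alpha_{\min}$ larger than an optimal one.
\item No optimal move from $T$ increases $c_e$.
\item If $c_e(T)=k\ge2$, then there are at least $k$ prunings of $T$ for which every optimal move decreases $c_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because costs are integers, and part 2 because $T$ is one of the regrafts. For part 3, fix an $e$-coloring of $T$ of cost $k$ and delete any one of its $k$ bichromatic edges. One of the two components has taxa of both colors, since otherwise $c_e(T)=1$. Take the other component as $S$. This is a possible pruning, $e$ is active for it, and $c_e(F)\le k-1$. Now apply Lemma~\ref{lem:regraft}.
\end{proof}

\subsection{The Upper Bound: Theorem \ref{thm:main}}
\label{sec:upper}

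We finish by showing that a potential contracts in expectation. This standard method is known in the study of local search as multiplicative drift \cite{DJW}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Hoeffding's inequality \cite{Hoeffding}, the data fail to be typical with probability at most $2\cdot4^n\exp(-2\eps^4N)$. This is less than $\exp(-\sqrt N)$ for $N>N_0$, if $N_0$ is large. Assume from now on that the data are typical.

Let $T'$ be a non-optimal regraft and $T''$ an optimal regraft of the same pruning. By Lemma~\ref{lem:likelihood} and part 1 of Lemma~\ref{lem:moves}, if $\eps_0$ is small then
\[
\ln\frac{w(T'')}{w(T')}\ge N\bigl(\lambda\alpha_{\min}\eps\ln(1/\eps)-O(\eps)\bigr)\ge\eps N .
\]
So, given any pruning, the move is non-optimal with probability at most $2n\eee^{-\eps N}$. Enlarge $N_0$ so that this is at most $\eta:=1/(5n^4)$.

Define
\[
\Psi(T)=\sum_{e\in E(T^*)}\binom{c_e(T)}{2}.
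\]
Only internal edges contribute, so $0\le\Psi\le n^3/8$. By Buneman's theorem, $\Psi(T)\ge1$ whenever $T\ne T^*$. If $c_e(T)=k\ge2$ and the regraft is chosen optimally, then by Lemma~\ref{lem:moves} the term $\binom k2$ falls by at least $k-1$ with probability at least $k/(4n)$. No term rises under an optimal move, so each term loses at least a fraction $1/(2n)$ of its value in expectation. Allowing for non-optimal moves,
\[
\Ex[\Psi(T_{t+1})\mid T_t]\le\Bigl(1-\frac1{2n}\Bigr)\Psi(T_t)+\frac{\eta n^3}{8}.
\]
Iterating, we obtain for every initial distribution
\[
\Pr(T_t\ne T^*)\le\Ex\,\Psi(T_t)\le\frac{n^3}{8}\,\eee^{-t/(2n)}+\frac1{20}.
\]
Starting from $\Pi$ and letting $t\to\infty$ shows that
\begin{equation}
\label{eq:mass}
\Pi(T^*)\ge\frac{19}{20}.
\end{equation}
For $t\ge6n\ln n$, both $\Pi$ and the law of $T_t$ therefore give $T^*$ mass at least $1-\frac18-\frac1{20}$. Their distance is at most $\frac18+\frac1{20}<\frac1{2\eee}$.
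\end{proof}

\subsection{The Lower Bound: Theorem \ref{thm:lower}}
\label{sec:lower}

We start the chain from a tree with linearly many separate local errors, each of which survives until an edge next to it is deleted. This is the usual coupon collector obstruction; see Hayes and Sinclair \cite{HS} for its role in spin systems.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Keep $\eps_0$, $N_0$ and $\eta$ from the previous proof, and assume that the data are typical. The \emph{block} of an internal edge consists of that edge and its four neighbors. A block meets at most $1+4+8=13$ blocks, counting itself. So we can greedily choose internal edges $e_1,\dots,e_m$ of $T^*$ with disjoint blocks, where $m\ge(n-3)/13$.

Contracting these edges gives $m$ pairwise nonadjacent vertices of degree four. Each can be resolved into an edge in three ways. Let $\mathcal C$ be the set of the $3^m$ resulting trees. Each of them has $m$ disjoint blocks, one around each resolving edge. By Buneman's theorem, $\mathcal C$ consists of exactly the trees with $c_e=1$ for all $e\notin\{e_1,\dots,e_m\}$. By part 2 of Lemma~\ref{lem:moves}, optimal moves never leave $\mathcal C$.

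Consider a move within $\mathcal C$ whose deleted edge $g$ is outside the $i$th block. Then $g$ lies within one of the four subtrees hanging from the block, and the root of that subtree can still reach one of its taxa without using $g$. So we can choose one taxon from each of the four subtrees, all on the same side of $g$. The move preserves the topology induced on these four taxa, and that topology determines the $i$th resolution. Hence the $i$th resolution does not change.

Let $T_0\in\mathcal C$ differ from $T^*$ in all $m$ resolutions, and let $t\le\frac13n\ln n$. If $T_t=T^*$, then either some move was non-optimal, or all moves were optimal and an edge was deleted from each of the $m$ blocks. While the chain is in $\mathcal C$, each step selects the $i$th block with probability $q=5/(2n-3)$, whatever the past. Therefore
\[
\Pr(T_t=T^*)\le t\eta+\Pr(Z=0),
\]
where $Z$ counts the coupons missed in $t$ independent draws, and a draw yields each of $m$ coupons with probability $q$ and otherwise yields nothing. We have
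\[
\Ex Z=m(1-q)^t\ge n^{1/6-o(1)}\qquad\text{as }n\to\infty .
\]
Since $(1-2q)^t\le(1-q)^{2t}$, the events of missing two given coupons are negatively correlated. So $\operatorname{Var}Z\le\Ex Z$, and Chebyshev's inequality gives $\Pr(Z=0)\le1/\Ex Z$.

Thus $\Pr(T_t=T^*)\le\frac12$ for all $t\le\frac13n\ln n$, once $n$ exceeds an absolute constant. By \eqref{eq:mass}, the distance to $\Pi$ at these times is at least $\frac{19}{20}-\frac12>\frac1{2\eee}$.
\end{proof}

\section{Bayesian Inference}
\label{sec:bayes}

As in \cite{SV}, the results carry over to the posterior distribution. Let $\Phi$ be a prior probability measure on triples $(T,Q,\vt)$ with $Q\in\Q$, and run the chain with the weights
\[
w_\Phi(T)=\int\prod_{j=1}^N\mu_{T,Q,\vt}(D_j)\;\Phi(T,dQ,d\vt).
\]
Assume that, for each $T$, every neighborhood of the point $(T,Q^*,(\eps,\dots,\eps))$ has positive prior mass. For example, this holds if $\Q=\{Q^*\}$ and the prior density is bounded below whenever all branch lengths are at most $2\eps_0$.

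Then Theorems~\ref{thm:main} and~\ref{thm:lower} remain true, with $N_0$ depending also on $\Phi$. The weights enter the proofs only through Lemma~\ref{lem:likelihood}, so it is enough to check that lemma for $w_\Phi$. The upper bound follows from $w_\Phi\le w$. For the lower bound, take a neighborhood $B$ of the above point on which each $\ln\mu_{T,Q,\vt}(\sigma)$ varies by at most $\eps$. This point is the one used for the lower bound in Lemma~\ref{lem:likelihood}, so
\[
\frac1N\ln w_\Phi(T)\ge\frac{\ln\Phi(B)}{N}+\Ent+\lambda A(T)\,\eps\ln\eps-O(\eps).
\]
The first term on the right is at least $-\eps$ for large $N$.

\section{Discussion}
\label{sec:discussion}

{\bf The Leading Constant:} The constants $\frac13$ and $6$ have not been optimized. Our lower bound exceeds $50n$ only when $\ln n>150$, and we do not determine the first $n>4160$ at which the bound $50n$ can fail.

{\bf Variants of the Chain:} The proofs work for any finite label set with at least two labels. They also apply if the coin in the pruning step is tossed at terminal edges too, with the chain staying put when the coin selects the larger side.

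{\bf Longer Branches:} As in \cite{SV}, the threshold $\eps_0$ depends on $n$. Lemma~\ref{lem:regraft} relies on the fact that any two splits of $T^*$ have disjoint sides. With longer branches, characters with several changes matter and this property is lost. Our argument therefore does not address the question, raised in \cite{SV}, of whether data from a single tree can make the chain mix slowly.

\end{document}
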